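# COPYRIGHT AND RECONSTRUCTION PROTECTION WITHOUT NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Piecewise information limited (PIL) algorithms bound what a model retains about any $k$ training examples. The definition admits noiseless mechanisms, but it was left open whether these can train large models. We show that they can, with the same leading-order protection as Gaussian noise. Take noisy gradient descent with fixed batches, an arbitrary loss and concentrated privacy parameter $\rho$. We convert it into a deterministic procedure, specified by a public string that is drawn once. On every dataset, its loss is at most the median loss of the noisy algorithm. For all $k$ simultaneously, any $k$ examples determine at most $(1+\eta)\rho k^2$ nats of its output, plus an additive overhead. The procedure runs in polynomial time with a logarithmic overhead per example and epoch. For full-batch training, quasi-polynomial time reduces the overhead for the entire run to one logarithm. The leading term is optimal, including its constant, even among mechanisms with secret noise. Finally, a noiseless mechanism that commits to its steps one at a time can leak exponentially more.

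## 1 INTRODUCTION

Formal guarantees against the reconstruction of training data usually rest on secret noise. If the noise added to a sum of gradients becomes known, an adversary who holds the other examples can recover the remaining gradient exactly.

Anonymous (2027) proposed a standard for copyright and reconstruction protection, PIL, that can also be met by counting. It suffices that few outputs remain possible once all but $k$ dataset entries are fixed. Their examples of such mechanisms are exact histograms and hyperparameter grids, and their first open problem is to use them in the training of large models. This paper gives a theoretical answer. Gradient methods with Gaussian noise can be turned into mechanisms of this kind, keeping both their loss and the leading term of their leakage.

**Rounding.** The obvious attempt is to round each sum of gradients. However, a quantizer of $\mathbb R^d$ with Euclidean error $\gamma$ takes at least $(1+1/\gamma)^d$ values on some unit ball (Vander Woude et al., 2023, Corollary 1.6). At the Gaussian error $\gamma=\sigma\sqrt d$, this is about $\sqrt d/\sigma$ nats, while the Gaussian mechanism leaks about $1/(2\sigma^2)$. Our mechanism avoids this bound by examining the individual examples as well as their sum.

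**Privacy with little randomness.** Canonne et al. (2025) and, in polynomial time, Ghentiyala (2025) answer $d$ counting queries privately with about $\log d$ random bits. Their error per query is about $d^{3/2}$, compared with the Gaussian $d^{1/2}$. Ghentiyala et al. (2026) improve the trade-off using secluded partitions, and Kalinin & Pagh (2026) reduce the secret entropy by dithering. These works aim at differential privacy, so some randomness must stay secret.

**Shared randomness.** Random codebooks underlie compression with side information (Wyner & Ziv, 1976; Song et al., 2016). Related sampling methods compress private mechanisms (Feldman & Talwar, 2021), round vectors stably (Kindler et al., 2008), and turn privacy into replicability (Bun et al., 2023). This is our starting point. We must additionally search the codebook efficiently, and find one output that protects exponentially many groups on every dataset.

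**Additional related work.** Appendix B credits the techniques we use.

### 1.1 Our Contribution: Noiseless Training at the Gaussian Rate

Datasets are $S=(x_1,\dots,x_n)\in\mathcal X^n$, where $|\mathcal X|\le 2^b$.

**Definition 1.** A deterministic mechanism has *conditional description length* $a(\cdot)$ if, for every nonempty $G\subseteq[n]$ and every fixing of the entries outside $G$, it takes at most $e^{a(|G|)}$ values.

For nondecreasing $a$, such a mechanism is $\big(a(k)/\ln 2+\log_2(1/\beta),\beta,k\big)$-PIL for all $k$ and $\beta$ (Dwork et al., 2015a; Anonymous, 2027, Lemma 3). Appendix A recalls the definition of PIL.

**Definition 2.** A *Gaussian query algorithm* $\mathcal A$ has $T=PB$ rounds, divided into $P$ consecutive phases of $B$ rounds, where $B$ is a power of two. Phase $p$ has a fixed batch $I_p\subseteq[n]$, and each index lies in at most $E\ge1$ batches. If round $t$ is in phase $p$, its answer is
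$$y_t=\sum_{i\in I_p}f_t(y_{<t},x_i)+\mathcal N(0,\sigma^2I_d),$$
where $f_t$ is any Borel map into the unit ball of $\mathbb R^d$. The output is the transcript $y=(y_1,\dots,y_T)$. We write $\rho=EB/(2\sigma^2)$.

Here $\rho$ is the zero-concentrated privacy parameter (Bun & Steinke, 2016) for removing one entry's contribution. With clipped gradients as queries, $B=1$ covers $E$ epochs of noisy minibatch descent, and $P=1$ covers noisy full-batch descent. The model can be any function of the transcript, so momentum and adaptive step sizes are included.

Section 2 states the conversion and Section 3 constructs it. Section 4 gives two lower bounds. Running times count exact real operations, including $\exp$ and square roots, and evaluations of the queries and the loss. A *seed* is a list of independent uniform numbers in $[0,1)$.

## 2 PROTECTION GUARANTEES OF NOISELESS TRAINING

Let $M\ge\max\{4,n,d,T,b,1/\sigma\}$ be an integer. Let $\mathcal L(S,y)$ be any real Borel function, such as the training loss of the final model.

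**Theorem 1.** *For every $\eta\in(0,1)$ there is $C=O(\eta^{-4})$ with the following property. For every $\mathcal A$ and $\mathcal L$ there is a deterministic mechanism $\mathcal M_s$, indexed by a seed $s$ of length at most $M^C$, that outputs a transcript in time $M^{C(1+\log B)}$. With probability at least $1-2^{-M}$ over $s$, both of the following hold.*

1. ***Protection:*** *$\mathcal M_s$ has conditional description length*
$$a(k)=(1+\eta)\rho k^2+C\min\{Ek,P\}\ln M.\tag{1}$$
2. ***Utility:*** *For every $S\in\mathcal X^n$, the loss $\mathcal L(S,\mathcal M_s(S))$ is at most the median of $\mathcal L(S,\mathcal A(S))$.*

The proof is in Appendix C. One seed works for all datasets and groups, so it can be published before the data exist. The guarantee also holds for data chosen with knowledge of the seed. An auditor with access to the data can check a run by repeating it.

**Minibatch and full-batch training.** For $B=1$, the time is polynomial and the overhead is $O_\eta(Ek\log M)$. For $P=1$, the time is quasi-polynomial and
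$$a(k)=(1+\eta)\frac{Tk^2}{2\sigma^2}+O_\eta(\log M).$$
This is a noiseless form of advanced composition. At $\sigma=\sqrt T$, an example that is used in all $T$ adaptive steps can steer the run among only polynomially many trajectories.

### 2.1 Protecting Against Regurgitation and Extraction

Fix a good seed and a set $G$ of $k$ indices. Let a work $R$, the dataset $S$ and side information $Z$ have any joint distribution. Write $\mathsf{Rec}(R)$ for the outputs that count as copies of $R$, and put
$$p_0=\mathbb E\,\sup_u\mathbb P[u\in\mathsf{Rec}(R)\mid S_{-G},Z].$$
Consider any fixed family of $F$ deterministic extraction programs, such as all prompts up to some length. Given $(S_{-G},Z)$, they have at most $Fe^{a(k)}$ possible outputs on input $(\mathcal M_s(S),S_{-G},Z)$. The probability that any of them copies $R$ is therefore at most $Fe^{a(k)}p_0$. Since (1) holds for every $k$, the trainer need not know how often a work is duplicated.

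### 2.2 Example: Convex Losses

Consider convex 1-Lipschitz losses on the unit ball. By the standard analysis, averaged projected subgradient descent with gradient estimates $y_t/n$ has expected excess empirical risk at most $\sqrt{(1+d\sigma^2/n^2)/T}$. Take $P=1$, a power of two $T\ge n^2$, and $\sigma^2=T/(2\rho)$. Theorem 1 and Markov's inequality give a deterministic learner with excess risk at most
$$\frac{2+\sqrt{2d/\rho}}{n}$$
on every dataset. Its conditional description length is $(1+\eta)\rho k^2+O_\eta(\log M)$. This is the $\sqrt d/n$ rate of private optimization (Bassily et al., 2014).

## 3 IMPLEMENTING NOISELESS TRAINING

The mechanism $\mathcal M_s$ keeps the best of several runs of the following simulator.

**Theorem 2.** *With the seed length and running time of Theorem 1, there is a deterministic mechanism $\mathsf{Sim}_s$ that outputs a transcript or $\bot$, such that:*

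1. ***Fidelity:*** *For every $S$, the law of $\mathsf{Sim}_s(S)$ over $s$ is within total variation distance $1/M$ of $\mathcal A(S)$.*
2. ***Protection:*** *With probability at least $1-2^{-M^2}$ over $s$, $\mathsf{Sim}_s$ has conditional description length (1).*

The seed defines a sparse codebook that does not depend on the data. We list the plausible codewords by merging lists for two halves of the transcript and discarding most pairs with a hash function.

The difficulty is that the log-density of $m$ Gaussian coordinates fluctuates by about $\sqrt m$, so no single discarding rate suits all pairs. Each merged pair therefore carries a noisy report of its own log-weight, and this report sets its rate. The reports leak information, which later reports amplify. The main estimate shows that the total effect is a factor of $1+O(\eta)$.

### 3.1 The Codebook

We describe one phase, with batch $I$ and rounds renumbered $1,\dots,B$. The history $y_{<t}$ includes earlier phases, and different phases use independent seeds. Assume that $1/\eta\ge2$ is an integer. We prove (1) with $1+6\eta$ in place of $1+\eta$, which suffices after rescaling $\eta$.

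Append to $f_t$ the coordinate $\sqrt{1-\|f_t\|^2}$, followed by zeros. We may then assume that $\|f_t\|=1$ and that $d\le 2M$ is a power of two. The added coordinates of each answer are discarded.

Let $Q$ be the least power of two with $Q\ge dM^4$. Put $N=BQd=2^H$ and
$$\Lambda=3H,\qquad \epsilon=e^{-\Lambda}\le N^{-4},\qquad \kappa^*=\Lambda/\eta^2,\qquad \tau^2=200\Lambda/\eta^4,\qquad \rho_0=B/(2\sigma^2).$$
Then $\Lambda=O(\log M)$. Let $g$ be the density of $\mathcal N(0,\tau^2)$.

**Labels.** Take the complete binary tree whose leaves are the triples $(t,c,a)\in[B]\times[Q]\times[d]$ in lexicographic order. We call the $d$ leaves sharing $(t,c)$ a *copy*. The children of $v$ are $v0$ and $v1$. A labeling gives each node a number $z_v$, and decodes to
$$y_{t,a}=\frac{\sigma}{\tau\sqrt Q}\sum_{c=1}^Q z_{(t,c,a)}.$$
Given multiplicities $w\in\mathbb R^I$, the leaf $v=(t,c,a)$ has center
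$$\mu_v(w)=\frac{\tau}{\sigma\sqrt Q}\sum_{i\in I}w_i\,f_t(y_{<t},x_i)_a.$$
Define residuals $r_v(w)$ and energies $\varphi_v(w)$ by
$$\begin{aligned}
&\text{at a leaf:}&&r_v=z_v-\mu_v,&&\varphi_v=r_v^2/(2\tau^2),\\
&\text{at an internal node:}&&r_v=z_v+\varphi_{v0}+\varphi_{v1},&&\varphi_v=r_v+r_v^2/(2\tau^2).
\end{aligned}$$
An omitted argument means $w=\mathbf 1$. Deleting a group $G$ corresponds to $w=\mathbf 1-\mathbf 1_G$.

The *ideal law* $\mathbb P^*$ draws the residuals $r_v$ independently from $g$ and solves for the labels in post-order. The labeling then has density $\prod_v g(r_v)$, and it decodes to exactly the law of this phase of $\mathcal A$.

**Words.** Let $q$ be the even integer fixed in Appendix D.1, which is polynomial in $M$. Put
$$K=\lceil 12q\,e^{2\tau^2}\rceil,\qquad \omega_0=g(0)/K,\qquad \bar\omega=e^{\tau^2/2}/K,\qquad \pi(z)=g(0)\,\omega_0\,e^{z}.$$
For each node, the seed contains a uniform shift $\theta_v$ and a $q$-wise independent hash function $h_v$ with uniform values in $[0,1)$. All of these are independent of one another. The allowed labels at $v$ are
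$$A_v=(\mathbb Z+\theta_v)\cap[-2\tau^2,2\tau^2].$$
Thus $|A_v|\le5\tau^2$, and $\pi\le1$ on $A_v$.

A *word at $v$* assigns allowed labels to the subtree of $v$, and a tag in $[K]$ to each of its leaves. It *survives* if $h_u(\text{subword at }u)<\pi(z_u)$ at every internal node $u$ of that subtree. Survival does not depend on the data.

A *prefix for $v$* assigns allowed labels to the leaves of all rounds before the first round meeting $v$, including those in earlier phases. The dataset and prefix determine the residuals of a word. The word is *typical* if all these residuals lie in $[-\tau^2/2,\tau^2/2]$.

The *weight* of a word is $\omega_v(w)=\omega_0e^{-\varphi_v(w)}$. Since $\varphi_v\ge-\tau^2/2$, every weight is at most $\bar\omega$. For every $w$, the definitions give
$$\omega_v=g(r_v)/K\ \text{ at a leaf},\qquad \pi(z_v)\,\omega_v=\omega_{v0}\,\omega_{v1}\,g(r_v)\ \text{ at an internal node}.\tag{2}$$
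Typical words have $|\varphi_v|\le5\tau^2/8$. Their weights are therefore at least $2/L$, where
$$L=2e^{\tau^2}/\omega_0=M^{O(\eta^{-4})}.$$

### 3.2 The Simulator

For $k\in[n]$, let $j(k)$ be the least $j\ge0$ with $\rho_0k^22^{-j}\le\kappa^*$. The subtrees rooted at depth $j(k)$ are the *$k$-blocks*. Minimality gives
$$2^{j(k)}\kappa^*\le\max\{\kappa^*,2\rho_0k^2\}.\tag{3}$$
In particular $2^{j(k)}\le BM^4$, so each block contains at least $d$ copies.

A labeling is *certified* if, for all $k\in[n]$, all $i\in I$, both vectors $w=\mathbf 1\pm k\mathbf 1_{\{i\}}$, and every $k$-block,
$$r_u(w)-r_u\le\tau^2/10\quad\text{at each internal node $u$ of the block},\tag{4}$$
$$\varphi_v(w)-\varphi_v\le(1+2\eta)\rho_0k^22^{-j(k)}+\eta\kappa^*\quad\text{at its root $v$}.\tag{5}$$
This test involves at most $2n^2$ vectors $w$. A convexity argument will extend it to all groups.

**Algorithm 1.** $\mathsf{List}(v,\text{prefix})$

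1. If $v$ is a leaf, collect all typical words at $v$.
2. Otherwise, compute the lists at $v0$ and $v1$. If $v$ spans several rounds, compute a separate list at $v1$ for each word at $v0$, extending the prefix by that word. Combine each pair with each $z_v\in A_v$, and collect the typical surviving words.
3. Abort if the collected weight exceeds 2. Otherwise return the collection.

**Algorithm 2.** One phase of $\mathsf{Sim}_s$

1. Compute the list at the root, and abort if it is empty.
2. Use one further number from the seed to choose a word with probability proportional to its weight.
3. If the word is certified, output its decoding. Otherwise abort.

After any abort, the simulator outputs $\bot$. Appendix D proves Theorem 2.

## 4 LIMITS OF PIL ALGORITHMS

**Secret noise does not improve the leading term.** This already holds for a single sum.

**Theorem 3.** *Let $0<\eta\le1/12$ and $\mathcal X=\{\pm d^{-1/2}\}^d$, and suppose $2k/\eta^4\le\sigma\sqrt d\le\eta^2n/2$. Let $\mathcal M$ be a possibly randomized mechanism with $\mathbb E\|\mathcal M(S)-\sum_ix_i\|^2\le d\sigma^2$ for all $S$. If $\mathcal M$ is $(\alpha,\beta,k)$-PIL with $\beta\le1/d$, then*
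$$\alpha\ln2\ge(1-12\eta)\frac{k^2}{2\sigma^2}-3.$$

The median of $\chi_d^2$ is below $d$. Theorem 1 therefore achieves squared error at most $d\sigma^2$ on every dataset, in polynomial time, with leakage $(1+\eta)k^2/(2\sigma^2)+O_\eta(\log M)$. For $\beta=1/d$, the two bounds determine the optimal leakage to within $1+o(1)$ whenever $\log M\ll k^2/\sigma^2\ll d$ and $\sigma\sqrt d\ll n$.

**Noiseless composition needs lookahead.** Algorithm 1 evaluates later queries before it settles earlier answers. This cannot be avoided.

**Theorem 4.** *Let $\mathcal X=\{0,1\}^T$ and $1\le\gamma\le n/18$. Suppose a deterministic mechanism always outputs $y_1,\dots,y_T$ with $|y_t-\sum_ix_{i,t}|\le\gamma$, where $y_t$ depends only on the first $t$ bits of the entries. Then its conditional description length satisfies $a(1)\ge T/(36\gamma)$.*

At $\gamma=\sqrt{2T\ln(4T)}$, this is $\Omega(\sqrt{T/\log T})$. For $n$ polynomial in $T$, Theorem 1 with $P=1$ and $\sigma=\sqrt T$ reaches the same accuracy with $a(1)=O(\log T)$, even for adaptive queries. Both lower bounds are proved in Appendix E.

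## 5 FUTURE WORK

The exponents in our running time are far too large for practice. Almost every seed is good, but we cannot efficiently certify one or construct one explicitly. We do not know whether the single-logarithm overhead for fully adaptive training is achievable in polynomial time. Finally, our batches are public, so we do not reproduce amplification by secret subsampling.

## AI USE STATEMENT

This paper, including its proofs, was produced by an AI system.

## A ADDITIONAL PRELIMINARIES

**PIL.** A mechanism is $(\alpha,\beta,k)$-PIL (Anonymous, 2027) if the following holds. Fix all entries outside a set of at most $k$ indices. Draw the remaining entries $X$ from any distribution, let $Y$ be the output, and let $X'$ be an independent copy of $X$. Then every event $\mathcal O$ satisfies
$$\mathbb P[(X,Y)\in\mathcal O]\le2^\alpha\,\mathbb P[(X',Y)\in\mathcal O]+\beta.\tag{6}$$

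**Hashing.** Encode a word as an integer, using its tags and the integer parts of its labels. Let $h_v$ be a polynomial of degree $q-1$ with independent uniform coefficients in $[0,1)$, reduced modulo 1. A nonsingular integer Vandermonde matrix preserves the uniform measure on the torus, so the values at any $q$ distinct words are independent and uniform. The integer parts involved have polynomially many bits, so the reduction can be done by binary search.

**Concentration.** Let $q\ge4$ be even, and let $X$ be a sum of $q$-wise independent variables in $[0,1]$. Bellare & Rompel (1994, Lemma 2.3) show that
$$\mathbb P[|X-\mathbb EX|\ge A]\le8\left(\frac{q\,\mathbb EX+q^2}{A^2}\right)^{q/2}.\tag{7}$$

**Gaussian sums.** By Poisson summation, the sum of $g$ over any translate of $\mathbb Z$ is within $2\sum_{j\ge1}e^{-2\pi^2\tau^2j^2}$ of 1. The terms with $|r|>\tau^2/2$ contribute at most $4e^{-\tau^2/8}$. Hence, for every real $c$,
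$$1-\epsilon\le\sum_{r\in\mathbb Z+c,\ |r|\le\tau^2/2}g(r)\le\sum_{r\in\mathbb Z+c}g(r)\le1+\epsilon.\tag{8}$$

## B ADDITIONAL DISCUSSION OF RELATED WORK

Choosing a codeword in proportion to its likelihood is the encoder of Song et al. (2016). Merging and thinning lists along a tree appears in Wagner (2002) and Lindsten et al. (2017). Our noisy reports resemble the binary tree mechanism (Dwork et al., 2010; Chan et al., 2011), applied here to the sampler's own log-weights. Sriramu et al. (2024) make channel simulation efficient by a different route, using polar codes.

The passage from Theorem 2 to Theorem 1 is the argument of Newman (1991). Theorem 3 uses the fingerprinting method (Bun et al., 2014; Dwork et al., 2015b), with a narrow prior to retain the constant. Large values of $\rho$ are relevant to reconstruction: Cairney-Leeming et al. (2026) place the transition for $d$-dimensional records at $\rho\asymp d$.

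## C SUPPLEMENT TO SECTION 2

*Proof of Theorem 1.* Let $s$ consist of $J=6M^2$ independent seeds for $\mathsf{Sim}$. The mechanism runs all $J$ simulations and returns the first transcript of least loss. If all runs abort, it returns a fixed transcript.

Fix $S$. By fidelity, each run returns a transcript of at most median loss with probability at least $1/2-1/M\ge1/4$. All runs fail to do so with probability at most $(3/4)^J\le2^{-2M^2}$. There are at most $2^{M^2}$ datasets, so utility holds for all of them except with probability $2^{-M^2}$.

Except with probability $J2^{-M^2}$, all $J$ simulators satisfy (1). For any fixing of entries, the range of $\mathcal M_s$ lies in the union of their ranges and the fixed transcript. This adds at most $\ln(J+1)$ to $a(k)$, which is absorbed in $C$. Finally, $(J+1)2^{-M^2}\le2^{-M}$. ∎

## D SUPPLEMENT TO SECTION 3

We fix one phase until Appendix D.4.

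### D.1 The Mass of the Codebook

For a nonempty $G\subseteq I$, define *reference weights* on words by
$$\omega_v^G=\begin{cases}\omega_v(\mathbf 1-\mathbf 1_G)&\text{if $v$ has depth at least }j(|G|),\\[4pt]
\min\left\{\bar\omega,\ \dfrac{\omega^G_{v0}\,\omega^G_{v1}}{5\tau^2\,\pi(z_v)}\right\}&\text{otherwise.}\end{cases}$$
For a given prefix and word, these do not depend on the entries in $G$. They are used only in the analysis.

Let $Z_v$ be the sum of $\omega_v$ over the typical surviving words at $v$. Let $Z_v^G$ be the sum of $\omega_v^G$ over all surviving words at $v$. Write $|v|<2N$ for the number of nodes in the subtree of $v$.

Put $\zeta=\epsilon2^{-M^2}$. We fix $q$ as the least even integer with
$$8\cdot2^{-q}\cdot2N\cdot2^{nb}\cdot2^n\cdot(5\tau^2)^{PN}\le\zeta.$$

**Lemma 1.** *Fix the shifts of all phases. With probability at least $1-\zeta$ over the hash functions of this phase, every node, dataset, prefix and nonempty $G\subseteq I$ satisfy*
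$$1-2\epsilon|v|\le Z_v\le(1+2\epsilon)^{|v|},\qquad Z_v^G\le(1+2\epsilon)^{|v|}.$$
*In particular, all these sums are at most 2.*

*Proof.* First note that the restriction $|z_v|\le2\tau^2$ excludes no typical labeling. At a leaf, $|\mu_v|\le\tau n/(\sigma\sqrt Q)\le\tau$. At an internal node, $|z_v|\le\tau^2/2+2\cdot5\tau^2/8$.

At leaves, the claim follows from (2) and (8). Let $v$ be internal. Condition on the hash functions strictly below $v$, and suppose the claim holds at both children for all datasets, prefixes and groups.

Fix a dataset and a prefix. The candidate words at $v$ are now fixed, and each survives with probability $\pi(z_v)$. Apply (2), and sum first over $z_v$, then over the right subword, and then over the left subword. By (8),
$$(1-2\epsilon|v0|)(1-2\epsilon|v1|)(1-\epsilon)\le\mathbb EZ_v\le(1+2\epsilon)^{|v|-1}(1+\epsilon).$$
This order of summation allows the right prefix to depend on the left subword. The same upper bound holds for $\mathbb EZ_v^G$. At depths below $j(|G|)$ in value, that is, above the blocks, it follows from $|A_v|\le5\tau^2$.

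Each sum has mean at most 2, and its terms are $q$-wise independent and lie in $[0,\bar\omega]$. Since $q\bar\omega\le\epsilon^2/12$, inequality (7) bounds the probability of a deviation of $\epsilon$ by
$$8\left(\frac{2q\bar\omega+q^2\bar\omega^2}{\epsilon^2}\right)^{q/2}\le8\cdot2^{-q}.$$
Without such a deviation, the claim holds at $v$. There are at most $2N$ nodes, $2^{nb}$ datasets and $(5\tau^2)^{PN}$ prefixes, with at most $2^n$ sums for each choice. A union bound over a lowest failing node finishes the proof. ∎

### D.2 Ideal Labelings Are Certified

**Lemma 2.** *For every dataset and history, a labeling drawn from $\mathbb P^*$ is certified with probability at least $1-4n^2N\epsilon$.*

*Proof.* Fix $k$, one vector $w=\mathbf 1\pm k\mathbf 1_{\{i\}}$, and one $k$-block. There are at most $2n^2N$ such choices. It suffices to show that (4) or (5) fails with probability at most $2\epsilon$. In this proof, depth is measured from the root of the block.

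*Setup.* Let $\ell_v=\varphi_v(w)-\varphi_v$. At internal nodes, let $D_v=\ell_{v0}+\ell_{v1}=r_v(w)-r_v$. Let $\mathcal F_v$ be generated by the residuals that precede the subtree of $v$ in post-order. Define
$$\kappa_v=\sum_{\text{leaves $u$ below }v}\frac{(\mu_u(w)-\mu_u)^2}{2\tau^2}.$$
Because $\|f_t\|=1$, each copy contributes exactly $k^2/(2\sigma^2Q)$. Within a copy, the summands are determined by earlier rounds. Thus $\kappa_v$, $\kappa_{v0}$ and $\kappa_{v1}$ are $\mathcal F_v$-measurable. At the root of the block, $\kappa_v=\rho_0k^22^{-j(k)}\le\kappa^*$.

The value of $\kappa_v$ halves at each level down to the copies, and does not increase after that. The block has at least $d$ copies, so the halving levels are at least half of all levels. Consequently
$$\kappa_v\le\kappa^*2^{-j/2}\quad\text{at depth }j.$$
Put $\lambda_j=1.1^j$. Then $\kappa_v\lambda_j^2\le0.86^j\kappa^*$ at depth $j$. Let $\mathcal G_v$ be the event that
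$$|D_u|\le\frac{\tau^2}{10\,\lambda_{\mathrm{depth}(u)}}$$
for every internal node $u$ in the subtree of $v$, including $v$ itself.

Set $\delta_j=0.86^j\eta^2/25$. Let $C_j=1$ at the depth of the leaves, and otherwise let
$$C_j=C_{j+1}\,\frac{1+2/\tau^2}{1-\delta_j}.$$
Since $\sum_j\delta_j\le0.29\eta^2$ and $2H/\tau^2\le\eta^2/100$, we have $C_j\le1+\eta^2\le2$ for all $j$. We claim that every node $v$ at depth $j$ satisfies
$$\mathbb E\big[e^{(\lambda-1/2)\ell_v}\mathbf 1_{\mathcal G_v}\mid\mathcal F_v\big]\le e^{\kappa_v(C_j\lambda^2-1/4)}\qquad\text{for }|\lambda|\le\lambda_j.\tag{9}$$

*Proof of (9).* At a leaf, $\ell_v$ is conditionally $\mathcal N(\kappa_v,2\kappa_v)$, and (9) is an equality.

Let $v$ be internal. Applying (9) to the right child and then to the left child gives
$$\mathbb E\big[e^{(\lambda-1/2)D_v}\mathbf 1_{\mathcal G_{v0}\cap\mathcal G_{v1}}\mid\mathcal F_v\big]\le e^{\kappa_v(C_{j+1}\lambda^2-1/4)}\qquad\text{for }|\lambda|\le\lambda_{j+1}.\tag{10}$$
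Also,
$$\ell_v=D_v+\frac{r_vD_v}{\tau^2}+\frac{D_v^2}{2\tau^2},$$
and $r_v$ is independent of $(\mathcal F_v,D_v,\mathcal G_v)$. Integrating over $r_v$ gives
$$\mathbb E_{r_v}e^{(\lambda-1/2)\ell_v}=\exp\left((\lambda-\tfrac12)D_v+\frac{(\lambda^2-1/4)D_v^2}{2\tau^2}\right).\tag{11}$$

We remove the quadratic term using a bounded auxiliary variable. Let $m=\tau^2/200$, which is an integer. Let $\xi$ be the sum of $m$ independent random signs divided by $10m$. Then $|\xi|\le1/10$ and $\mathbb Ee^{x\xi}=\cosh(x/(10m))^m$. We have $\ln\cosh u\le u^2/2$ for all $u$, and $\ln\cosh u\ge u^2/4$ for $|u|\le2$. Therefore
$$\mathbb Ee^{x\xi}\le e^{x^2/\tau^2}\ \text{ for all }x,\qquad \mathbb Ee^{x\xi}\ge e^{x^2/(2\tau^2)}\ \text{ for }|x|\le\tau^2/10.$$
On $\mathcal G_v$ we have $|\lambda D_v|\le\tau^2/10$, so (11) is at most $\mathbb E_\xi e^{(\lambda(1+\xi)-1/2)D_v}$. Since $|\lambda(1+\xi)|\le\lambda_{j+1}$, inequality (10) bounds the left side of (9) by
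$$e^{-\kappa_v/4}\,\mathbb E_\xi e^{\Gamma(1+\xi)^2},\qquad\text{where }\Gamma=C_{j+1}\kappa_v\lambda^2.$$
Put $\delta=4\Gamma/\tau^2$, and note that $\delta\le\delta_j$. For a standard Gaussian $U$,
$$\mathbb E_\xi e^{\Gamma(1+\xi)^2}=\mathbb E_U\mathbb E_\xi e^{\sqrt{2\Gamma}\,U(1+\xi)}\le\mathbb E_Ue^{\sqrt{2\Gamma}\,U+\delta U^2/2}=\frac{e^{\Gamma/(1-\delta)}}{\sqrt{1-\delta}}\le\exp\left(\Gamma\,\frac{1+2/\tau^2}{1-\delta}\right).$$
The last step uses $-\ln(1-\delta)\le\delta/(1-\delta)$. The final exponent is at most $C_j\kappa_v\lambda^2$, which proves (9).

*Tail bounds.* Apply Markov's inequality to (10) with $\lambda=\pm\lambda_j$. In both cases $|\lambda-1/2|\ge\lambda_j/2$, so
$$\mathbb P^*\big[(\mathcal G_{v0}\cap\mathcal G_{v1})\setminus\mathcal G_v\big]\le2e^{2\kappa^*-\tau^2/20}\le2e^{-8\Lambda}.$$
Now let $v$ be the root of the block. Summing over its internal nodes shows that $\mathcal G_v$ fails with probability at most $2Ne^{-8\Lambda}\le\epsilon$. The event $\mathcal G_v$ implies (4).

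Finally, take $\lambda=1/2+\eta\le\lambda_0$ in (9). For $\eta\le1/2$,
$$(1+\eta^2)(\tfrac12+\eta)^2-\tfrac14\le\eta(1+2\eta).$$
Hence
$$\mathbb P^*\big[\mathcal G_v\text{ and }\ell_v>(1+2\eta)\kappa_v+\eta\kappa^*\big]\le e^{-\eta^2\kappa^*}=\epsilon.$$
This bounds the remaining probability that (5) fails. ∎

### D.3 The Certificate Covers Every Group

**Lemma 3.** *For every typical certified word at the root, and every $G\subseteq I$ of size $k\ge1$,*
$$\ln\frac{\omega_{\rm root}}{\omega^G_{\rm root}}\le(1+6\eta)\rho_0k^2+2\Lambda/\eta.$$

*Proof.* Let $\mathcal W=\{w:\|w-\mathbf 1\|_1\le k\}$. This polytope is symmetric about $\mathbf 1$ and contains $\mathbf 1-\mathbf 1_G$. Its vertices are the vectors tested in (4) and (5).

We show by induction that $\varphi_u$ is convex on $\mathcal W$ for every node $u$ of a $k$-block. The word is fixed, so its decoding $y$ is fixed and each $\mu_u$ is linear in $w$. This settles the leaves.

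At an internal node, $r_u=z_u+\varphi_{u0}+\varphi_{u1}$ is convex by induction. Hence (4) extends from the vertices to all of $\mathcal W$. Convexity, symmetry and typicality then give
$$r_u(w)\ge2r_u(\mathbf 1)-r_u(2\cdot\mathbf 1-w)\ge r_u(\mathbf 1)-\tau^2/10>-\tau^2.$$
On $[-\tau^2,\infty)$, the map $r\mapsto r+r^2/(2\tau^2)$ is convex and increasing. Thus $\varphi_u$ is convex, which completes the induction.

It follows that (5) holds throughout $\mathcal W$. Write $\ell_v^G=\ln(\omega_v/\omega_v^G)$. At the root of each block, $\ell_v^G$ is at most the right side of (5), which is positive. Above the blocks, (2) and $\omega_v\le\bar\omega$ give
$$\ell_v^G\le\max\{0,\ \ell_{v0}^G+\ell_{v1}^G+\ln(5\tau^2)\}.$$
Since $\Lambda\ge24$, we have $\ln(5\tau^2)=\ln(1000\Lambda/\eta^4)\le\Lambda/\eta=\eta\kappa^*$. Summing over the blocks and the nodes above them,
$$\ell^G_{\rm root}\le(1+2\eta)\rho_0k^2+2\eta\,2^{j(k)}\kappa^*.$$
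The lemma now follows from (3). ∎

### D.4 Proof of Theorem 2

Call a phase *good* if the conclusion of Lemma 1 holds for it.

**Running time.** Every returned list has at most $L$ words. Algorithm 1 makes at most $L+1$ recursive calls at each node in the top $\log_2B$ levels, and two at other internal nodes. The total is at most $2N(L+1)^{\log_2B}$ calls. Each call, and the final certificate, costs $M^{O(\eta^{-4})}$ operations. The seed contains $O(PNq)$ numbers.

**Fidelity.** Fix $S$ and the seeds of earlier phases. Let $\mathcal O$ be a Borel set of labelings.

Hash functions at different nodes are independent. Given the shifts, a word at the root therefore survives with probability $\prod_{v\text{ internal}}\pi(z_v)$. By (2), its weight times this probability is $K^{-N}\prod_vg(r_v)$. Summing over tags cancels $K^{-N}$, and averaging over the shifts turns the sum over labels into an integral. Thus
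$$\mathbb E\sum_{\substack{\text{typical surviving words}\\ \text{with labeling in }\mathcal O}}\omega_{\rm root}=\mathbb P^*[\mathcal O\cap\{\text{typical}\}].$$
In a good phase, Algorithm 1 does not abort and $Z_{\rm root}\ge1-4N\epsilon$. So the probability of aborting before certification, or of choosing a labeling in $\mathcal O$, is at most
$$\zeta+\frac{\mathbb P^*[\mathcal O]}{1-4N\epsilon}\le\mathbb P^*[\mathcal O]+9N\epsilon.$$
The chosen labeling is therefore within total variation distance $9N\epsilon$ of $\mathbb P^*$.

By Lemma 2, the output of the phase is within $13n^2N\epsilon$ of the corresponding phase of $\mathcal A$ with the same history. Coupling the phases in order bounds the total distance by $13Pn^2N\epsilon$. This is at most $1/M$, since $\epsilon\le N^{-4}$ and $N\ge M^4$.

**Protection.** All phases are good except with probability $P\zeta\le2^{-M^2}$. Fix such a seed, a group $G$ of size $k$, and the entries outside $G$. Fix also the outcomes of the phases before $p$, and put $k_p=|G\cap I_p|$.

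If $k_p=0$, phase $p$ reads no entry of $G$ and has only one outcome. Otherwise, the reference weights $\omega^{G\cap I_p}_{\rm root}$ and the set of surviving words are the same for all values of the entries in $G$. By Lemma 1, the total reference weight of these words is at most 2.

Any word that the phase outputs is surviving, typical and certified for some value of those entries. By Lemma 3, its reference weight is at least
$$\frac2L\exp\big(-(1+6\eta)\rho_0k_p^2-2\Lambda/\eta\big).$$
Counting the abort, the phase has at most
$$1+L\exp\big((1+6\eta)\rho_0k_p^2+2\Lambda/\eta\big)$$
outcomes.

Multiply these bounds over the phases. At most $\min\{Ek,P\}$ phases have $k_p>0$, and $\sum_pk_p^2\le k\sum_pk_p\le Ek^2$. Since $\rho=E\rho_0$ and $\ln L=O(\eta^{-4}\ln M)$, we obtain (1) after rescaling $\eta$. ∎

## E SUPPLEMENT TO SECTION 4

### E.1 Proof of Theorem 3

Put $\gamma=\sigma\sqrt d/k$ and $m=\lceil\gamma/\eta^2\rceil$. The assumptions give $mk\le n$ and $m\le\eta^2\gamma^2$.

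Draw the coordinates of $p\in[-\eta,\eta]^d$ independently with density $\nu(u)=\eta^{-1}\cos^2(\pi u/(2\eta))$. Given $p$, draw independent vectors $X_1,\dots,X_m\in\{\pm1\}^d$ with independent coordinates and mean $p$. The dataset contains $k$ copies of each $X_j/\sqrt d$, and its other entries are fixed.

Subtract the fixed entries from the output and multiply by $\sqrt d/k$. This gives $Y$ with $\mathbb E[\|Y-\sum_jX_j\|^2\mid p]\le d\gamma^2$. Let $V=Y-mp$ and $\bar V(p)=\mathbb E[V\mid p]$. Then
$$\|\bar V(p)\|^2\le d\gamma^2,\qquad \mathbb E\|V\|^2\le d(\gamma+\sqrt m)^2\le(1+\eta)^2d\gamma^2.$$

*Accuracy forces correlation.* Differentiating the likelihood in $p_a$ gives
$$\mathbb E\Big[V_a\sum_j(X_{j,a}-p_a)\,\Big|\,p\Big]=(1-p_a^2)\big(m+\partial_a\bar V_a(p)\big).$$
Let $\psi(u)=((1-u^2)\nu(u))'/\nu(u)$. Since $\int(\nu')^2/\nu=\pi^2/\eta^2$, we have $\mathbb E\psi(p_a)^2\le16/\eta^2$. The density $\nu$ vanishes at $\pm\eta$, so integration by parts and Cauchy–Schwarz give
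$$\Big|\sum_a\mathbb E\big[(1-p_a^2)\partial_a\bar V_a\big]\Big|=\Big|\sum_a\mathbb E\big[\bar V_a\psi(p_a)\big]\Big|\le\frac{4d\gamma}\eta\le4\eta dm.$$
Hence some $j$ satisfies $\mathbb E\langle V,X_j-p\rangle\ge(1-5\eta)d$.

*PIL limits correlation.* Let $\Theta=\langle V/\|V\|,X_j-p\rangle$, with $\Theta=0$ if $V=0$. Then $|\Theta|\le2\sqrt d$. Condition on $p$ and the other vectors, and apply (6) to the $k$ copies of $X_j$. Hoeffding's inequality for the independent copy gives
$$\mathbb P[\Theta>u]\le2^\alpha e^{-u^2/2}+\beta\qquad\text{for }u>0.$$
Integrating this bound, capped at 1, yields $\mathbb E\Theta_+^2\le2\alpha\ln2+2+4d\beta\le2\alpha\ln2+6$. By Cauchy–Schwarz,
$$(1-5\eta)^2d^2\le(1+\eta)^2d\gamma^2\,(2\alpha\ln2+6).$$
The theorem follows from $d/\gamma^2=k^2/\sigma^2$ and $(1-5\eta)^2/(1+\eta)^2\ge1-12\eta$. ∎

### E.2 Proof of Theorem 4

View the dataset as an $n\times T$ matrix $X$ with independent columns. For each column, draw a uniform bias in $[0,1]$, and then draw its bits independently with that bias. Fix the columns before $t$. Then $y_t$ is a function on $\{0,1\}^n$.

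Consider a maximal chain from $0^n$ to $1^n$. At least $n/3$ of its vertices have weight in $[n/4,3n/4]$. By accuracy, one value of $y_t$ occurs on at most $2\gamma+1\le3\gamma$ of them. So $y_t$ changes on at least $n/(9\gamma)-1\ge n/(18\gamma)$ edges between these vertices.

Choose $i$ uniformly, and reveal column $t$ except for bit $i$. The number $j$ of revealed ones is uniform on $\{0,\dots,n-1\}$. The resulting edge of the cube is therefore a uniform edge of a uniform maximal chain. The hidden bit equals one with conditional probability $(j+1)/(n+1)$. On the edges counted above, this probability lies in $[1/4,3/4]$, so the bit has entropy at least $1/2$ nat.

Write $\mathsf H$ for Shannon entropy, $X_{<t}$ for the earlier columns, and $X_{-i}$ for all rows other than $i$. Later columns are independent of the first $t$, so
$$\frac1n\sum_i\mathsf H(y_t\mid X_{<t},X_{-i})\ge\frac1{36\gamma}.$$
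Since $y_{<t}$ is a function of $X_{<t}$, the chain rule gives
$$\frac1n\sum_i\mathsf H(y\mid X_{-i})\ge\frac{T}{36\gamma}.$$
Thus, for some $i$ and some fixing of the other rows, the output takes at least $e^{T/(36\gamma)}$ values. ∎
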